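\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lap}{\lessapprox}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\title{A sharp delocalization threshold for kernel matrices and random geometric graphs at the Erd\H{o}s--R\'enyi bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a Poisson sample of mean size $n$ on the $d$-dimensional torus, and its kernel matrix for a bandwidth with $nh_n/\log n\to c$. The limit set of the nonstandard functional law for empirical increments determines a constant $c_*$, finite if and only if $d\ge4$. We prove that the leading eigenvectors are localized for $c<c_*$ and completely delocalized for $c>c_*$. In the critical dimension $d=4$ we obtain exact limits throughout the delocalized phase. The entries of the Perron vector are asymptotically lognormal. Its squared overlap with the constant vector, and the ratio of the spectral gaps to those of the Laplacian, both converge to $(1-1/(8\pi^2c))^{1/4}$. For the random geometric graph with mean degree $b\log n$, this number is $(1-9/b)^{1/4}$.
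\end{abstract}

\section{Introduction and statement of the results}

Let $(Z_i)$ be the points of a Poisson process with intensity $n$ on $(\R/\Z)^d$. We study the kernel matrix
$$\mathbf K_n:=\Big(\frac1{nh_n}K\Big(\frac{Z_i-Z_j}{h_n^{1/d}}\Big)\Big)_{i,j}$$
under the following assumptions.
\begin{itemize}
\item[$(HK)$] $K$ is a bounded, compactly supported, nonincreasing function of $|x|$, with $\int K=1$ and $\int x_1^2K=2$.
\item[$(HV)$] $nh_n/\log n\to c\in(0,\infty)$.
\end{itemize}
The second moment in $(HK)$ only fixes the unit of length. When $K$ is constant on a ball, $\mathbf K_n$ is an affine function of the adjacency matrix of the random geometric graph. Write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\mathbf K_n$, and $\mathbf v_1,\mathbf v_2,\dots$ for orthonormal eigenvectors, with $\mathbf v_1\ge0$.

Assumption $(HV)$ is the Erd\H{o}s--R\'enyi condition. Put $H(x):=x\log x-x+1$ and, for nonnegative functions $g$ on $\R^d$,
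$$I(g):=\int_{\R^d}H(g),\qquad \Gamma_c:=\{g:\ I(g)\le1/c\}.$$
Deheuvels and Mason \cite{DM} for $d=1$, and Varron \cite{V} for every $d$, proved a nonstandard functional limit law under $(HV)$. For a uniform sample, it says that the local densities seen through a moving window of volume $h_n$ are, in the limit, exactly the restrictions of the elements of $\Gamma_c$. Hence the kernel density estimator, whose values at the $Z_i$ are the row sums of $\mathbf K_n$, is never uniformly consistent. We ask whether these rare fluctuations also destroy the leading eigenvectors, on which kernel principal components and eigenvector centrality are based. Define
$$\lambda(g):=\sup\Big\{\la fg,K*(fg)\ra:\ \int f^2g\le1\Big\},\qquad \Lambda(c):=\sup_{g\in\Gamma_c}\lambda(g),$$
so that $\Lambda(c)\ge\lambda(1)=1$, and set
$$c_*:=\inf\{c>0:\ \Lambda(c)=1\}.$$
In the two theorems below, $k$ is fixed and all limits are in probability.

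\begin{theo}\label{T1}
We have $\lambda_k\to\Lambda(c)$. The constant $c_*$ is infinite for $d\le3$, and positive and finite for $d\ge4$. For $d=4$ it is at least $3/(16\pi^2)$. If $c<c_*$, then a set of $n^{o(1)}$ points carries all but $o(1)$ of the $\ell^2$ mass of $\mathbf v_k$. In particular $\|\mathbf v_k\|_\infty=n^{-o(1)}$.
\end{theo}

Our main result describes the other side of the threshold. Let $0=\omega_1<\omega_2\le\dots$ be the eigenvalues of $-\Delta$ on $(\R/\Z)^d$, and let $\mathcal N$ be a standard normal variable.

\begin{theo}\label{T2}
Let $d\ge4$ and $c>c_*$. Put
$$\sigma^2:=-\frac14\log\Big(1-\frac1{8\pi^2c}\Big)\ \text{ if }d=4,\qquad \sigma^2:=0\ \text{ if }d\ge5.$$
\begin{itemize}
\item[(i)] $\|\mathbf v_k\|_\infty=n^{-1/2+o(1)}$.
\item[(ii)] $h_n^{-2/d}(\lambda_1-\lambda_k)\to e^{-\sigma^2}\omega_k$.
\item[(iii)] The empirical law of the numbers $\sqrt n\,\mathbf v_1(i)$ converges to the law of $e^{\sigma\mathcal N-\sigma^2}$, and $n^{-1}(\sum_i\mathbf v_1(i))^2\to e^{-\sigma^2}$.
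\item[(iv)] There is a random $L^2$-normalized eigenfunction $e$ of $-\Delta$, with eigenvalue $\omega_k$, such that $\sum_i(\mathbf v_k(i)-\mathbf v_1(i)e(Z_i))^2\to0$.
\end{itemize}
\end{theo}

Thus, for $c\ne c_*$, the leading eigenvectors are consistent estimators of the Laplace eigenfunctions exactly when $d\ge5$ and $c>c_*$. In dimension four, above the threshold, they are all multiplied by one lognormal field. In that dimension the ball allowed by $(HK)$ has volume $72\pi^2$, which gives the following statement.

\medskip\noindent\textbf{Corollary}: \emph{Consider the random geometric graph on $(\R/\Z)^4$ with mean degree $b\log n$. There is $b_*\in[27/2,\infty)$ such that its Perron vector is localized for $b<b_*$ and completely delocalized for $b>b_*$. The squared overlap of this vector with the constant unit vector tends to $0$ in the first case, and to $(1-9/b)^{1/4}$ in the second.}

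\medskip\noindent\textbf{Remark 1.} Spectra of kernel matrices have been studied for a fixed bandwidth \cite{KG,Bo,AABR} and for bounded mean degree \cite{Bo,HNO}. Results on graph Laplacians, such as \cite{GS,DH}, concern operators from which the degree fluctuations have been removed. In $\mathbf K_n$ these fluctuations act as a random potential. Under $(HV)$, McDiarmid and M\"uller \cite{MM} found variational limits for scan statistics and the chromatic number. For Erd\H{o}s--R\'enyi graphs of logarithmic degree, a delocalization transition was proved by Alt, Ducatez and Knowles \cite{ADK}.

The closest precedent for Theorem \ref{T1} is due to Merkl and W\"uthrich \cite{MW1,MW2}. For a scaled Poissonian potential they found a transition in the leading order of the ground state energy, exactly when $d\ge4$. Theorem \ref{T2} requires resolving the spectrum at the much finer scale $h_n^{2/d}$. The one-loop equations behind the exponent $1/4$ were derived nonrigorously by Syzranov, Gurarie and Radzihovsky \cite{SGR}. The Green function of the weakly coupled four-dimensional Anderson model has been studied through its perturbation series in \cite{GR,DS}. Lognormal limits are known for marginally relevant polymer models \cite{CSZ}.

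\medskip\noindent\textbf{Remark 2.} We use a flow equation of Polchinski type \cite{Po}, and follow its cumulants in the spirit of Duch \cite{Du}. One parameter is tuned by a shooting argument that goes back to Bleher and Sinai \cite{BS}. The additional difficulty is that, under $(HV)$, rare regions carry fields of order one, which cannot be treated perturbatively. We control them by proving an Erd\H{o}s--R\'enyi bound, with its exact constant, at every scale. The case $c=c_*$ is not treated.

\medskip
In \S\ref{s2} we study the variational problem and prove Theorem \ref{T1}. The flow is constructed in \S\ref{s3}. Its variance is computed in \S\ref{s4} under an a priori hypothesis, which is verified in \S\ref{s5}. Theorem \ref{T2} is proved in \S\ref{s6}.

We use the following notation. Multiply all lengths by $L:=h_n^{-1/d}$. The sample becomes a Poisson process $\mathcal P$ with intensity $N:=nh_n\sim c\log n$ on $\T:=(\R/L\Z)^d$, and we put $\mu:=\mathcal P/N$. An even function $J$, periodized if necessary, is identified with its convolution operator, whose symbol is $\hat J(\xi)$. We write $J_\mu$ for the operator $F\mapsto J*(F\mu)$ on $L^2(\mu)$, so that $\mathbf K_n$ is the matrix of $K_\mu$. If $J$ is continuous and $\hat J\ge0$, then $J_\mu\ge0$. We put $P_t:=e^{t\Delta}$ and $\|X\|_{(p)}:=(\E|X|^p)^{1/p}$. The letters $C,\gamma$ denote positive constants independent of $n$, and $n$ is always large. By $(HK)$,
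\begin{equation}\label{sym}
\gamma\min(|\xi|^2,1)\le1-\hat K(\xi)\le|\xi|^2,\qquad \hat K(\xi)=1-|\xi|^2+O(|\xi|^4).
\end{equation}
Finally, $\mathsf S$ is the best constant in $\mathsf S\|f\|_{2d/(d-2)}^2\le\|\nabla f\|_2^2$ on $\R^d$. For $d=4$, $\mathsf S^2=32\pi^2/3$ \cite{Ta}.

\section{The nonstandard law and the proof of Theorem \ref{T1}}\label{s2}

\subsection{The variational problem}
Replacing $g$ by $g\vee1$ decreases $I$ and increases $\lambda$. We therefore write $g=1+U$ with $U\ge0$. For $\psi=fg$, put $\mathcal Q_g(\psi):=\int\psi^2/g-\la\psi,K\psi\ra$. Then $\lambda(g)\le1$ if and only if $\mathcal Q_g\ge0$.

\begin{propo}\label{var}
(i) $\Lambda$ is finite, continuous and nonincreasing, and $\Lambda(c)>\Lambda(c')$ when $c<\min(c',c_*)$.

(ii) The assertions on the value of $c_*$ in Theorem \ref{T1} hold.

(iii) If $c'>c_*$, there is $\eta>0$ such that, for all $g=1+U\in\Gamma_{c'}$,
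$$\mathcal Q_g(\psi)\ge\eta\Big(\|\nabla P_{1/2}\psi\|_2^2+\int f^2U\Big).$$
\end{propo}

\pf Write $I=I(g)$ and $\epsilon(I):=C(I+\sqrt I)$. We have
\begin{equation}\label{split}
\|U1_{U\le1}\|_2^2+\|U1_{U>1}\|_1\le CI,\qquad\text{whence}\quad\|K*U\|_\infty\le\epsilon(I).
\end{equation}
By Schur's test, $\int f^2g=1$ implies
\begin{equation}\label{schur}
\la\psi,K\psi\ra\le\Big(1+\Big(\epsilon(I)\int f^2U\Big)^{1/2}\Big)^2 .
\end{equation}
So $\Lambda$ is finite. Put $g_a:=1+aU$. For $a<1$ we have $g_a\ge ag$ and $I(g_a)\le aI$. Hence $\Lambda(c/a)\ge a\Lambda(c)$, which gives continuity. For $a>1$, since $H(1+x)/x^2$ decreases,
\begin{equation}\label{ga}
I(g_a)\le a^2I,\qquad \int\psi^2/g_a\le\int\psi^2/g-(1-1/a)\int f^2U .
\end{equation}
If $\Lambda(c')>1$, then (\ref{schur}) bounds $\int f^2U$ from below along a maximizing sequence, and (\ref{ga}) gives $\Lambda(c'/a^2)>\Lambda(c')$. This proves (i).

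Choose $f_0,U_0\in C_c^\infty$ with $U_0\ge0$ and $\int U_0f_0^2>\|\nabla f_0\|_2^2$. Put $g=1+a^2U_0(a\,\cdot)$. By (\ref{sym}), $\mathcal Q_g(f_0(a\,\cdot))<0$ for small $a$, while $I(g)\le a^{4-d}\|U_0\|_2^2/2$. Hence $c_*>0$, and $c_*=\infty$ for $d\le3$. For $d=4$, taking $U_0$ proportional to $f_0^2$, we can make $\|U_0\|_2$ arbitrarily close to $\mathsf S$. So $c_*\ge2/\mathsf S^2=3/(16\pi^2)$.

Now let $d\ge4$ and $\mathcal D(f):=\la f,(1-K)f\ra$. Then $\|Kf\|_4^2+\|Kf\|_\infty^2\le C\mathcal D(f)$. For the low frequencies of $f$ this follows from (\ref{sym}) and the Sobolev and Bernstein inequalities, because $2d/(d-2)\le4$. For the high frequencies it follows from Young's inequality. By (\ref{split}), $\int(Kf)^2U\le\epsilon(I)\mathcal D(f)$. Therefore
\begin{align}
\mathcal Q_g(\psi)&=\mathcal D(f)+\int f^2U-2\la Kf,fU\ra-\la fU,K(fU)\ra\nonumber\\
&\ge\tfrac12\mathcal D(f)+(1-3\epsilon(I))\int f^2U.\label{Qg}
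\end{align}
This is nonnegative for small $I$, so $c_*<\infty$.

If $g\in\Gamma_{c'}$ with $c'>c_*$, then $\mathcal Q_{g_a}\ge0$ for a fixed $a>1$. By (\ref{ga}), $\int f^2U\le C\mathcal Q_g(\psi)$, and then (\ref{Qg}) gives $\mathcal D(f)\le C\mathcal Q_g(\psi)$. Lastly $\|\nabla P_{1/2}f\|_2^2\le C\mathcal D(f)$ by (\ref{sym}), and $\|\nabla P_{1/2}(fU)\|_2^2\le C\int f^2U$ by Schur's test. $\Box$

\subsection{The nonstandard law on growing windows}
Put $\beta:=1/(4d)$. Cut $\T$ into equal cubic \emph{cells} with side of order $N^{-\beta}$. Let $g_n$ be the density which is constant on each cell and gives it the same mass as $\mu$. A \emph{block} is a cube of side about $2N^\beta$ made of cells. There are $n^{1+o(1)}$ blocks, and each has $O(\sqrt N)$ cells. Put $I_Q:=\int_QH(g_n)$.

If $X$ is Poisson with mean $a$, Chernoff's inequality gives $\PP(aH(X/a)\ge x)\le2e^{-x}$. Hence $\E\exp((1-1/N)aH(X/a))\le2N$. Multiplying over the cells of a block, we get
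\begin{equation}\label{ER}
\PP(I_Q\ge x)\le n^{-cx+o(1)}.
\end{equation}
When all the $I_Q$ are bounded, $g_n$ is uniformly integrable on unit cubes. In particular $\mu$ gives them bounded mass.

We shall also use the following \emph{averaging principle}. Let $J$ be bounded with exponential decay, and let $\mu$ give bounded mass to unit cubes. If $J_\mu\le\lambda$ on functions supported in any cube of side $\ell$, then $J_\mu\le\lambda+C/\ell$. Indeed, averaging $\la F1_Q,J_\mu F1_Q\ra$ over the translates of $Q$ multiplies $J(x-y)$ by $\prod_i(1-|x_i-y_i|/\ell)_+$, and Schur's test bounds the error.

\begin{lem}\label{micro}
Let $c'<c$. With probability at least $1-n^{-\gamma}$, every block has $I_Q\le1/c'$. On this event:

(i) for fixed $c''$, if $I_Q\le1/c''$, then $K_\mu\le\Lambda(c'')+o(1)$ on functions supported in $Q$;

(ii) if $c'>c_*$, then $(K-\eta\Delta P_1)_\mu\le1+CN^{-\beta}$ for some $\eta>0$.
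\end{lem}

\pf The probability bound follows from (\ref{ER}). Let $F$ be a unit vector of $L^2(\mu)$ supported in a block $Q$. Let $g=1+U$ equal $g_n\vee1$ on $Q$ and $1$ elsewhere. Let $\psi$ and $\bar\psi=\bar fg$ be constant on cells, with the same cell masses as $F\mu$ and $|F|\mu$. Then $\int\psi^2/g\le\int\bar\psi^2/g\le1$.

Let $O(x)$ be the oscillation of $K$ on the ball of radius $CN^{-\beta}$ about $x$. By $(HK)$, $\|O\|_1\le CN^{-\beta}$, and by uniform integrability $\|O*U\|_\infty\to0$. Replacing $F\mu$ by $\psi$, or $|F|\mu$ by $\bar\psi$, changes the quadratic form of $K$ by at most
$$\mathsf e:=\la\bar\psi,O\bar\psi\ra\le2\|O\|_1+2\|O*U\|_\infty\int\bar f^2U .$$
This proves (i). Since $\la F,K_\mu F\ra\le\la|F|,K_\mu|F|\ra$, Proposition \ref{var}(iii) gives
$$1-\la F,K_\mu F\ra+\mathsf e\ge\max\big(\mathcal Q_g(\psi),\mathcal Q_g(\bar\psi)\big)\ge\frac\eta2\Big(\|\nabla P_{1/2}\psi\|_2^2+\int\bar f^2U\Big).$$
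The last term absorbs the second part of $\mathsf e$. Moreover $\|\nabla P_{1/2}\psi\|_2^2=\la F,(-\Delta P_1)_\mu F\ra+O(N^{-\beta})$. The averaging principle yields (ii). $\Box$

\subsection{Proof of Theorem \ref{T1}}
Lemma \ref{micro}(i), averaging and the continuity of $\Lambda$ give $\lambda_1\le\Lambda(c)+o_\PP(1)$.

For the lower bound, fix $\epsilon>0$. Choose a bounded $g\ge1$, equal to $1$ outside a cube, with $I(g)<1/c$. Choose it together with a continuous $f$, supported in that cube, whose Rayleigh quotient exceeds $\Lambda(c)-\epsilon$. Under the intensity $Ng$, the measure $\mu$ converges weakly to $g$ on the cube, and the log-likelihood ratio is $N(I(g)+o_\PP(1))$. So, under the true intensity, the Rayleigh quotient of $f$ for $K_\mu$ exceeds $\Lambda(c)-\epsilon$ with probability at least $n^{-cI(g)+o(1)}$. There are $n^{1+o(1)}$ translates of the cube that are separated by more than the range of $K$. By independence, at least $k$ of them succeed with probability tending to one. Hence $\lambda_k\to\Lambda(c)$.

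Let $c<c_*$ and $c''>c$. Let $\mathcal S$ be the union of the blocks with $I_Q>1/c''$. By (\ref{ER}), with probability tending to one there are at most $n^{1-c/c''+o(1)}$ of them. By Lemma \ref{micro}(i) and averaging, $K_\mu\le\Lambda(c'')+o(1)$ on functions vanishing on $\mathcal S$. Put $\chi:=\min(1,\mathrm{dist}(\cdot,\mathcal S)/N)$. The commutator of $\chi$ and $K_\mu$ has norm $O(1/N)$, so
$$(\lambda_k-\Lambda(c'')-o(1))\|\chi\mathbf v_k\|_2^2\le C/N .$$
As $\Lambda(c)>\Lambda(c'')$, the vector $\mathbf v_k$ is concentrated on the at most $n^{1-c/c''+o(1)}$ points within distance $N$ of $\mathcal S$. Let $c''\downarrow c$. $\Box$

\section{A flow of effective potentials}\label{s3}

From now on $d\ge4$ and $c>c_*$. Let $\Omega_0$ be the event of Lemma \ref{micro} for a fixed $c'\in(c_*,c)$, and put $T:=L^2N^{-1/4}$.

\subsection{The flow and its initial value}
For $t\ge1$, define $D_t$ and $K_t$ by
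$$\hat D_t:=\frac{\hat K}{1-\hat K}-\frac{e^{-t|\xi|^2}}{|\xi|^2},\qquad 1-\hat K_t:=\frac1{1+\hat D_t}.$$
By (\ref{sym}), $1+\hat D_t\ge(1-e^{-t|\xi|^2})/(1-\hat K)>0$, and
\begin{equation}\label{KKt}
0\le\hat K-\hat K_t=(1-\hat K)(1-\hat K_t)\frac{e^{-t|\xi|^2}}{|\xi|^2}\le\frac{|\xi|^2}{e^{t|\xi|^2}-1}.
\end{equation}
Since $\hat K$ is an entire function of $|\xi|^2$, the poles in $\hat D_t$ cancel. Thus $\hat D_1-\hat K$ and $\hat K_1-\hat K$ are analytic and integrable in a tube around $\R^d$. So each of $D_1,K_1$ is the sum of $K$ and a continuous function with exponential decay.

Let $s$ be a parameter with $|s-1|\le N^{-1/2}$, and let $V$ be multiplication by the signed measure $s\mu-dx$. As long as $s(K_t)_\mu<1$, define the kernels
$$G_t:=(1-sK_t\mu)^{-1}K_t,\quad a_t:=(1+G_tV)P_{t/2},\quad W_t:=P_{t/2}(V+VG_tV)P_{t/2}.$$
We have $G_t=D_t+D_tVG_t$ and $\dot D_t=P_t$. Differentiating gives
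\begin{equation}\label{flow}
\dot G_t=a_ta_t^*,\qquad \dot a_t=a_t(\tfrac12\Delta+W_t),\qquad \dot W_t=\tfrac12(\Delta W_t+W_t\Delta)+W_t^2 .
\end{equation}
Conversely, suppose $s(K_1)_\mu<1$. As long as the last equation has a bounded solution, $G_t$ cannot blow up, so $s(K_t)_\mu<1$ persists.

\begin{lem}\label{init}
There are $\theta_0<1$ and a thinning of $\mu$, equal to $\mu$ on $\Omega_0$ and equivariant under the symmetries of $\T$, with the following properties. It gives bounded mass to unit cubes, and the kernels at $t=1$ built from it satisfy:

(i) $|G_1|,|a_1|,|W_1|\le Ce^{-|x-y|/C}$. Modifying the sample outside $B(x,\rho)$ changes $W_1(x,y)$ by at most $Ce^{-\rho/C}$.

(ii) On $\Omega_0$, $W_1\le-\theta_0\Delta+CN^{-\beta}$ on $L^2(\T)$.

(iii) $W_1=P_{1/2}VP_{1/2}+q_0$, with $\|q_0(x,y)\|_{(p)}\le Cp/N$ for all $p\ge1$.
\end{lem}

\pf We first show that $(K_1)_\mu\le1-\gamma$ on $\Omega_0$. By uniform integrability, a mollification $K'$ of $K$ with compactly supported symbol satisfies $\||K-K'|*\mu\|_\infty\le1/2$. Hence $(K_1)_\mu\le K_\mu\le1/2+C(P_2)_\mu$. By (\ref{KKt}) and Lemma \ref{micro}(ii), we also have $(K_1)_\mu\le1+o(1)-\gamma(P_2)_\mu$. A convex combination of these two bounds proves the claim.

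Now delete a point of $\mathcal P$ if the cube of side $2$ centred at it has larger mass than $\Omega_0$ allows. Delete it also if $(K_1)_\mu\le1-\gamma$ fails on the cube of side $2\ell_0$ centred at it, where $\ell_0$ is a large constant. By averaging, the thinned measure always satisfies $(K_1)_\mu\le1-\gamma/2$. The resolvent $(1-s(K_1)_\mu)^{-1}$ therefore stays bounded after conjugation by $e^\rho$, for functions $\rho$ with a small Lipschitz constant. This is the Combes--Thomas argument \cite{CT}, and it gives the decay in (i). The other assertion of (i) follows from $G_1-G_1'=G_1(V-V')G_1'$.

For (ii), put $E:=1-K_1$ and $\mathcal M:=\mu(s^{-1}-(K_1)_\mu)^{-1}$. A direct computation gives $V+VG_1V=E\mathcal ME-E$. Let $J:=K-K_1-\eta\Delta P_1$. By Lemma \ref{micro}(ii) and the gap just proved, $J_\mu\le(1+CN^{-\beta})(s^{-1}-(K_1)_\mu)$. By duality, $\mathcal M\le(1+CN^{-\beta})J^{-1}$. On the other hand, (\ref{sym}) and (\ref{KKt}) give
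$$\hat K-\hat K_1=\frac{\hat E^2}{\hat E+|\xi|^2e^{|\xi|^2}},\qquad \hat J\ge\frac{\hat E^2}{\hat E+(1+\eta)^{-1}|\xi|^2e^{|\xi|^2}} .$$
So (ii) holds for any $\theta_0\in(1/(1+\eta),1)$.

For (iii) we may take $p\le N$ even, since $q_0$ is bounded. We may also work on $\Omega_0$, since $\|1_{\Omega_0^c}\|_{(p)}\le e^{-\gamma N/p}\le Cp/N$. With $f=P_{1/2}\delta_x$ and $f'=P_{1/2}\delta_y$,
$$q_0(x,y)=\la fV,D_1(f'V)\ra+\la D_1(fV),(V+VG_1V)D_1(f'V)\ra .$$
For bounded integrable $\varphi$, Bernstein's inequality gives $\|\int\varphi\,dV\|_{(2p)}\le C\sqrt{p/N}$. By Schur's test, the second term is at most $C\int(|D_1(fV)|^2+|D_1(f'V)|^2)(d\mu+dx)$. The integrand decays exponentially, so Jensen's inequality and Mecke's formula bound its norm by $Cp/N$. Up to an error of the same size, the first term is a double Poisson integral with kernel bounded by $C(f+f')^{\otimes2}$. By the diagram formula \cite[Ch.~12]{LP}, its $p$-th moment is at most $C^p\E(\int(f+f')(d\mu-dx))^{2p}\le(Cp/N)^p$. $\Box$

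\subsection{A truncated flow}
Put $B_t(x,y):=t^{1+d/2}W_t(x,y)$. \emph{Working in units $u$} means dividing lengths by $\sqrt u$ and times by $u$, and multiplying the operators $W$ by $u$. This preserves the equation for $W$ in (\ref{flow}), and turns the kernel of $W_u$ into $B_u$.

Let $M$ be a large constant, to be fixed in Lemma \ref{step}. Let $[W_t]$ be obtained from $W_t$ by truncating $B_t(x,y)$ at $\pm Me^{-|x-y|/(M\sqrt t)}$. From now on, $W_t$ denotes the solution of
\begin{equation}\label{tflow}
\dot W_t=\tfrac12(\Delta W_t+W_t\Delta)+q_t,\qquad q_t:=[W_t]^2-\frac dt\,(W_t-[W_t]),
\end{equation}
started from the kernel of Lemma \ref{init}. The nonlinearity is globally Lipschitz. So $W_t$ always exists, is symmetric and continuous in $s$, and its law is invariant under the symmetries of $\T$. It solves (\ref{flow}) until the truncation becomes active.

\begin{lem}\label{local}
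In units $t$, the kernels $W_t$ and $q_t$ are bounded by $Ce^{-|x-y|/(2M)}$. Their values at $(x,y)$ change by at most $Ce^{-\rho/C}$ when the sample is modified outside $B(x,\rho)$. Moreover $W$ is uniformly H\"older, with exponent $1/2$ in space and $1/4$ in time.
\end{lem}

\pf Write $\mathcal H_\tau W:=P_{\tau/2}WP_{\tau/2}$. Then
$$W_t=t^{-d}\mathcal H_{t-1}W_1+\int_1^t(\tau/t)^d\,\mathcal H_{t-\tau}\Big([W_\tau]^2+\frac d\tau[W_\tau]\Big)d\tau .$$
This gives the bound. The H\"older continuity then follows from (\ref{tflow}), whose source is bounded.

Let two samples differ only on a set, and let $\rho(x)$ be the distance to this set. For a constant $A$, let $\Theta$ be the supremum of $|B_t-B_t'|(x,y)\exp((\rho(x)/\sqrt t-A)_+/4M)$ over $x,y$ and a bounded time interval. Where $\rho(x)\le A\sqrt t$, this quantity is at most $C$. Elsewhere, the formula above bounds it by
$$C+C\Theta\int_0^1v^{d/2-2}e^{-A(1-\sqrt v)/4M}dv\le C+C\Theta/A .$$
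For large $A$ we get $\Theta\le2C$. $\Box$

\medskip
We call a random field $\chi(x)$ \emph{local} if it is bounded and has the dependence property of Lemma \ref{local}. We write $a\lap b$ if $a\le(\log N)^Cb$, up to an additive error smaller than every power of $N$ (for normalized test functions). Conditioning on the sample in $B(x,\log^2N)$ changes a local field only by such an error.

\begin{lem}\label{bern}
Let $\chi$ be local, with $\|\chi(x)\|_{(p)}\le ap$ for all $p\ge1$, and let $\|f\|_1\le N^C$. Then
$$\Big\|\int f(\chi-\E\chi)\Big\|_{(p)}\lap a\big(\sqrt p\,\|f\|_2+p\|f\|_\infty\big).$$
\end{lem}

\pf Condition as above, and cut the torus into cubes with side of order $\log^2N$. These fall into a bounded number of classes, within which the integrals are independent. Apply Bernstein's inequality to each class. $\Box$

\medskip
The next fact follows by summing the cumulant bound $m(2\mathsf d)^{j-1}j^{j-2}A^j$, for the cumulant of order $j$, proved in \cite[Ch.~9]{FMN}.

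\begin{fact}\label{FMN}
Let $S$ be a sum of $m$ variables bounded by $A$, having a dependency graph with degrees less than $\mathsf d$. If $\mathsf dA$ is below an absolute constant, then $|\log\E e^S-\E S-\frac12\Var S|\le Cm\mathsf d^2A^3$.
\end{fact}

\section{The running variance}\label{s4}

Let $\delta,\gamma_0>0$ be small constants, to be fixed in \S\ref{s5}. We say that $(H_t)$ holds if
$$\|B_\tau(x,y)\|_{(p)}\le N^\delta\sqrt{p/N}\qquad(\tau\le t,\ p\ge2,\ x,y\in\T),$$
and if the truncation is inactive on $[1,t]$ with probability at least $1-n^{-\gamma_0}$.

Let $\KK_j(t)$ be the joint cumulant of $W_t(x_1,y_1),\dots,W_t(x_j,y_j)$. Write $\KK_1=b_t(x-y)$, and put
$$w_t:=W_t1,\qquad m_t:=t\,\E w_t(0),\qquad \bar\kappa_t:=L^{-d}\Var\int w_t,\qquad \kappa_t:=t^{2-d/2}\bar\kappa_t .$$
By Lemma \ref{init}(iii), $m_1=s-1+O(1/N)$. We restrict $s$ to an interval $|s-1|\le C_0/N$, at whose endpoints $m_1>1/N$ and $m_1<-1/N$ respectively.

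A number, or a function of several points, is $\cO(a)$ if in units $t$ it is bounded by $aN^{C\delta}\exp(-\mathrm{diam}/(C'\log N))$. Here diam is the diameter of the set of arguments, and $C$ depends only on $d$. For an even function $p$, let
$$\Wh[p]:=\int p(x_1-a)p(y_1-a)p(x_2-a)p(y_2-a)\,da .$$
So $\Wh[P_{t/2}]$ is the covariance of $P_{t/2}\mathcal WP_{t/2}$ when $\mathcal W$ is multiplication by a standard white noise.

\begin{propo}\label{loop}
Let $t_*\le T$. Assume $(H_{t_*})$, and $|m_t|\le1/N$ for $t\le t_*$. Then, uniformly for $t\le t_*$,
\begin{gather}
\KK_1=\cO(N^{-1}),\qquad \KK_2=\bar\kappa_t\Wh[P_{t/2}]+\cO(N^{-3/2}),\label{K12}\\
t\dot m_t=m_t+(4\pi)^{-d/2}\kappa_t+\cO(N^{-3/2}),\label{mdot}\\
\frac1{\kappa_t}=N-\frac{\log t}{4\pi^2}+o(N)\quad(d=4),\qquad \kappa_t\le\frac2{N\sqrt t}+N^{-3/2}\quad(d\ge5).\label{kappa}
\end{gather}
In particular $\kappa_t\le4/N$.
\end{propo}

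\pf We have $\kappa_1\sim1/N$. For $d=4$, we have $\log T\sim N/(2c)$ and $c>3/(16\pi^2)$, so (\ref{kappa}) implies $1-o(1)\le N\kappa_t\le3+o(1)$. By continuity, we may therefore assume that $\kappa_t\le4/N$, and that $\kappa_t\ge1/(2N)$ if $d=4$. Since $L\ge N^{1/8}\sqrt t$, all errors due to periodization are negligible.

\emph{Step 1: higher cumulants.} By $(H_{t_*})$ and Lemma \ref{local}, a joint cumulant of $i$ copies of $W$ and $i'$ copies of $q$ is $\cO(N^{-i/2-i'})$, for $i+i'\le4$. Replacing $q$ by $W^2$ in it costs $\cO(N^{-3})$. By (\ref{tflow}),
$$\partial_t\KK_j=\tfrac12\Delta\KK_j+\sum\KK(W,\dots,q,\dots,W),$$
where $\Delta$ acts on all $2j$ variables. The heat flow preserves the integral over $2j-1$ variables. So it sends a translation invariant function which is $\cO(a)$ at time $\tau$ to one which is $\cO(a(\tau/t)^{(j-1)d/2-j})$ at time $t$. The exponent is at least $j-2$ when $j\ge2$. Lemma \ref{init}(iii) bounds the initial values, and we obtain
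\begin{equation}\label{K34}
\KK_3=\cO(N^{-2}),\qquad \KK_4=\cO(N^{-5/2}).
\end{equation}

\emph{Step 2: the covariance.} The source for $\KK_2$ consists of convolution with $b_t$ in each of its four variables, and of two integrals of $\KK_3$. Put $u:=\max(1,t/N^4)$, $J:=\exp(\int_u^tb_\tau d\tau)$ (an operator exponential), and $p:=JP_{t/2}$. As $b_\tau=\cO(N^{-1/2})$, we have $p=P_{t/2}+\cO(N^{-1/2})$. For $t\ge N^4$, replacing $\KK_2(u)$ by $\bar\kappa_u\Wh[P_{u/2}]$ causes a relative error of order $\sqrt{u/t}$ at time $t$, since the two have the same integral. Solving the equation on $[u,t]$, we get
\begin{equation}\label{K2}
\KK_2(t)=\bar\kappa_u\Wh[p]+\cO(N^{-2})\qquad(t\ge N^4).
\end{equation}
For $t\le N^4$ the same holds with error $\cO(N^{-3/2})$, by Lemma \ref{init}(iii). This proves the second part of (\ref{K12}). Writing $\E q_t=\bar q_t(x-y)$, it also gives, with the same errors,
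\begin{equation}\label{qbar}
\bar q_t\simeq b_t*b_t+\bar\kappa_u\|p\|_2^2\;p*p .
\end{equation}
Since $t\dot m=m+t^2\int\bar q_t$, this proves (\ref{mdot}).

\emph{Step 3: the mean.} Put $z_t:=\int(|x|^2/2d-t)b_t$, so that $\dot z_t=\int(|x|^2/2d-t)\bar q_t$. We have $b_t=P_{t-1}b_1+\int_1^tP_{t-\tau}\bar q_\tau d\tau$, where $b_1$ and $\bar q_\tau$ are $\cO(1/N)$ and have cubic symmetry. Expand the heat kernel to fourth order. The remainder coming from time $\tau$ is $\cO(\tau/(Nt))\,d\tau/\tau$, whence
$$b_t=(m_t/t)P_t+z_t\Delta P_t+\cO(1/N).$$
For $t\le N^4$, $z_t=\cO(1/N)$. For $t\ge N^4$, (\ref{qbar}) gives
$$t\dot z_t=2m_tz_t+m_t^2+2t\bar\kappa_u\|p\|_2^2\Big(\int p\Big)^2\int_u^t(z_\tau+m_\tau)d\tau+\cO(N^{-2}).$$
Thus $|t\dot z_t|\le(C/N)\sup_{\tau\le t}|z_\tau|+\cO(N^{-2})$, where $C$ is a true constant. Since $\log T\le CN$, Gronwall's lemma gives $z_t=\cO(1/N)$. This completes (\ref{K12}).

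\emph{Step 4: the variance.} With $\Sigma:=\int w_t$, and up to a negligible error,
$$\partial_t\bar\kappa_t=4m_t\bar\kappa_t/t+2\KK(\Sigma,w_t(0),w_t(0)).$$
By (\ref{K34}), $t\dot\kappa=(2-d/2)\kappa+\cO(N^{-2})$. This settles the case $d\ge5$.

Let $d=4$. By (\ref{K34}), the source for $\KK_3$ is the sum of its terms $\KK_2\KK_2$, up to $\cO(N^{-5/2})$. Insert (\ref{K12}) there. The source at time $\tau$ is damped by $\tau/t$, so $\kappa_\tau$ may be replaced by $\kappa:=\kappa_t$. Let $\mathcal W$ be a Gaussian white noise of intensity $\kappa$, and $F:=\int_0^tP_\tau d\tau$. We find that, up to $\cO(N^{-5/2}+N^{-2}/t)$, $\KK_3$ is the term of order $\kappa^2$ in the third cumulant of $P_{t/2}(\mathcal W+\mathcal WF\mathcal W)P_{t/2}$.

Apply Wick's formula to $\KK(\Sigma,w_t(0),w_t(0))$. Taking the quadratic term from $\Sigma$ gives $2\kappa^2(FP_t)(0)$. Taking it from either copy of $w_t(0)$ gives $\kappa^2((FP_t)(0)+tP_t(0))$. Now $(FP_t)(0)=1/(32\pi^2t)$ and $tP_t(0)=1/(16\pi^2t)$. Hence
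$$t\dot\kappa=4m\kappa+\frac{\kappa^2}{2\pi^2}+\cO(N^{-5/2}+N^{-2}/t).$$
Together with (\ref{mdot}), this gives $t\,\partial_t(e^{4m}/\kappa)=-1/(4\pi^2)+\cO(N^{-1/2}+1/t)$. Integration yields (\ref{kappa}). $\Box$

\section{An Erd\H{o}s--R\'enyi bound at every scale}\label{s5}

The following proposition is the key to Theorem \ref{T2}.

\begin{propo}\label{key}
There is a deterministic $s=s_n$ for which the assumptions of Proposition \ref{loop} hold with $t_*=T$. There is an event $\Omega\subset\Omega_0$, with $\PP(\Omega)\ge1-n^{-\gamma_0}$, on which the truncation is inactive on $[1,T]$.
\end{propo}

We choose constants in the following order. Take $0<\theta'<\theta<1$ with $\theta>\theta_0$. If $d=4$, we also require $c\,\theta'^2\mathsf S^2/2>1$, which is possible since $c_*\ge2/\mathsf S^2$. Take an integer $k_0\ge4$ with $\theta'+4/k_0<\theta<1-4/k_0$. Put
$$r:=N^\epsilon,\qquad R:=r^{k_0+2},\qquad \ell:=R^2,\qquad u_j:=R^j,$$
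where $\epsilon>0$ is so small that $\ell^d\le N^{1/100}$. Finally, $\delta$ is small in terms of $\epsilon$ and $d$.

In units $u$, write $W=W_u$ and $w=W1$. For a cube $Q$, put
$$X_1(Q):=\Big(\int_Q\int W(x,y)^2dy\,dx\Big)^{1/2},\qquad X_2(Q):=\|P_rw\|_{L^{d/2}(Q)} .$$
Let $\Omega_{j+1}$ be the part of $\Omega_j$ on which, for $u=u_j$,
\begin{equation}\label{good}
X_1(Q)\le N^{2\delta}\quad\text{and}\quad X_2(Q)\le\theta'\mathsf S\qquad\text{for all cubes of side }\ell .
\end{equation}

\subsection{A deterministic lemma}
In units $u$, let $\varphi_x:=t^{(d+2)/4}P_{(t-1)/2}\delta_x$. Let $X_3(x)$ be the value of $\min(X_1,\,X_2+\sqrt{r/t}\,X_1)$ at the cube of side $\ell$ centred at $x$.

\begin{lem}\label{step}
For a suitable $M$, the following holds on $\Omega_j$. The truncation is inactive on $[1,u_{j+1}]$, and
\begin{equation}\label{form}
W_{u_j}\le-\theta\Delta+1/R\quad\text{in units }u_j .
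\end{equation}
Take $u=1$ and $2\le t\le R$ if $j=0$. Otherwise take $u=u_{j-1}$ and, in units $u$, $R\le t\le R^2$. Then
\begin{equation}\label{Bt}
|B_t(x,y)|\lap X_3(x),\qquad |B_t(x,y)-\la\varphi_x,W\varphi_y\ra|\lap X_3(x)X_3(y).
\end{equation}
\end{lem}

\pf We argue by induction, in units $u$. For $j=0$, both (\ref{form}) and (\ref{Wbar}) below, with $\vartheta=\theta$, follow from Lemma \ref{init}(ii). For $j\ge1$ we may use (\ref{form}) and (\ref{good}) for $W$.

The part of the kernel with $|x-y|>\log^2N$ is negligible. Partition the torus into cubes $Q$ with side of order $\ell$. By Cauchy--Schwarz,
\begin{equation}\label{Wf}
\|Wf\|_2^2\lap\sum_QX_1(Q)^2\|f\|_{L^\infty(3Q)}^2 .
\end{equation}
By symmetry, $\la f,Wf'\ra=\int ff'w-\frac12\iint W(x,y)(f(x)-f(y))(f'(x)-f'(y))$. Therefore
\begin{multline}\label{Wff}
\Big|\la f,Wf'\ra-\int ff'P_rw\Big|\\
\lap\sum_QX_1(Q)\Big(\sqrt r\,\|\nabla(ff')\|_{L^2(3Q)}+\|\nabla f\|_{L^\infty(3Q)}\|\nabla f'\|_{L^2(3Q)}\Big).
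\end{multline}

\emph{Step 1: improving the form bound, for $j\ge1$.} Use a partition of unity $\sum\chi_i^2=1$ subordinate to cubes of side $\ell$. The H\"older and Sobolev inequalities and (\ref{good}) give, for some constant $C_1$,
$$\int f^2|P_rw|\le\theta'\|f\|_*^2,\qquad \|f\|_*^2:=\|\nabla f\|_2^2+C_1\ell^{-2}\|f\|_2^2 .$$
Suppose that $f$ has frequencies $|\xi|^2\le1/\rho$, with $\rho\le\ell^2$. Bernstein's inequality on dyadic bands gives
$$\sum_Q\big(\|f\|^2_{L^\infty(3Q)}+\rho\|\nabla f\|^2_{L^\infty(3Q)}\big)\le C\rho^{-1}\|f\|_*^2 .$$
So (\ref{Wf}) yields $\|Wf\|_2\lap N^{2\delta}\rho^{-1/2}\|f\|_*$. For $\rho\ge r^2$, (\ref{Wff}) yields
\begin{equation}\label{low}
|\la f,Wf\ra|\le(\theta'+o(1))\|f\|_*^2 .
\end{equation}

Now split an arbitrary $f$ into frequency bands $f_0,\dots,f_{k_0}$, from high to low, by cutting at $|\xi|^2=r^{-2},\dots,r^{-k_0-1}$. For $i'\ge i+2$,
$$|\la f_i,Wf_{i'}\ra|\le\|f_i\|_2\|Wf_{i'}\|_2\lap N^{2\delta}r^{-1/2}\|f\|_*^2 .$$
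Choose $i\in[1,k_0-1]$ with $\|f_i\|_*\|f_{i+1}\|_*\le\|f\|_*^2/(k_0-1)$. Apply (\ref{form}) to $f_0+\dots+f_i$, on whose frequencies $1/R\le|\xi|^2/r$. Apply (\ref{low}) to the rest of $f$ and, by polarization, to the pair $f_i,f_{i+1}$. We obtain
\begin{equation}\label{Wbar}
W\le\bar W,\qquad\text{where $\bar W$ has symbol }\vartheta(\xi)(|\xi|^2+C_1\ell^{-2}).
\end{equation}
Here $\vartheta=\theta'+3/k_0$ for $|\xi|^2\le r/R$, and $\vartheta=\theta+3/k_0<1$ elsewhere.

\emph{Step 2: solving the flow.} Let $\cL$ have symbol $|\xi|^2/(1-e^{-(t-1)|\xi|^2})$, which is at least $\max(|\xi|^2,1/t)$. For $t\le R^2$, (\ref{Wbar}) gives $\cL-W\ge\gamma\cL$. With $\cR:=(\cL-W)^{-1}$, differentiation shows that the solution of the untruncated equation is
\begin{equation}\label{ric}
W_t=\mathcal H_{t-1}(W+W\cR W)=\mathcal H_{t-1}(W\cR\cL)=\mathcal H_{t-1}(\cL\cR\cL-\cL).
\end{equation}
The last expression is increasing in $W$. So, for $j\ge1$, $W_R$ is at most the multiplier
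$$(1+o(1))\,\frac{\mathsf e\,\vartheta\,(|\xi|^2+C_1\ell^{-2})}{1-\vartheta+\vartheta\mathsf e},\qquad \mathsf e:=e^{-(R-1)|\xi|^2}.$$
The denominator is at least $\max(\mathsf e,1-\vartheta)$, and $\mathsf e=o(1)$ when $|\xi|^2>r/R$. Hence $W_R\le-\theta\Delta+R^{-2}$, which is (\ref{form}) in units $u_j$.

\emph{Step 3: decay of the kernel.} Let $\rho$ be a function with Lipschitz constant $a/\sqrt t$, where $a$ is small. The operator $\cL+\Delta$ has symbol $|\xi|^2/(e^{(t-1)|\xi|^2}-1)$, so its kernel decays exponentially at scale $\sqrt{t-1}$. Hence the symmetric part of $e^\rho\cL e^{-\rho}$ is at least $\cL-Ca^2/t$.

The symmetric part of $e^\rho We^{-\rho}-W$ has kernel $W(x,y)(\cosh(\rho(x)-\rho(y))-1)$. For $j=0$ its norm is at most $Ca^2/t$, by Lemma \ref{init}(i). For $j\ge1$ and $t\ge R$, the function $\int|W(\cdot,y)|dy$ is bounded and has $L^2(Q)$ norm $\lap N^{2\delta}$. By Sobolev's inequality, the corresponding form is then $\lap R^{-1}N^{2\delta}\|f\|_*^2$, which is $o(1)\la f,\cL f\ra$.

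So $\|e^\rho\cR e^{-\rho}\|\le Ct$, with $a$ and $C$ independent of $M$. By (\ref{ric}), $|B_t(x,y)|\le Ce^{-a|x-y|/\sqrt t}$. Here we use the first expression for $t\le2$ and the last one for $t\ge2$. Choose $M>\max(C,1/a)$. By uniqueness, the truncation is inactive.

\emph{Step 4: proof of (\ref{Bt}).} We have $\cR\le C\cL^{-1}$ and $\|\cL^{1/2}\varphi_y\|_2\le C$. By (\ref{ric}), it is enough to show that $|\la\varphi_x,Wf\ra|\lap X_3(x)$ when $\|\nabla f\|_2\le1$ and $\|f\|_2\le\sqrt t$. This follows from (\ref{Wf}) and (\ref{Wff}), because
$$\|\varphi_x\|_\infty\le Ct^{-1/2},\qquad\|\nabla\varphi_x\|_\infty\le Ct^{-1},\qquad\|\varphi_x\|_{2d/(d-2)}\le C,$$
and $\varphi_x$ is negligible beyond distance $R\log^2N=o(\ell)$ from $x$. $\Box$

\subsection{A large deviation bound with the exact variance}
\begin{lem}\label{LD}
Under the assumptions of Proposition \ref{loop}, let $u\le t_*$ and $\kappa^+:=\max(\kappa_u,1/N)$. In units $u$, let $f$ be supported in a cube of side $C\ell$, with $\|f\|_2\le1$ and $\|f\|_\infty\le C/r$, and let $\|f'\|_\infty\le1$. Then, uniformly for $0\le x\le C$,
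$$\PP\big(|\la f,W_uf'\ra|>x,\ \Omega_0\big)\le C\exp\big(-(1-o(1))x^2/(2\kappa^+)\big).$$
\end{lem}

\pf By (\ref{K12}), the mean is $o(N^{-1/2})$. Put $u':=\max(1,u/N^6)$ and write $W_u=\mathcal H_{u-u'}W_{u'}+\int_{u'}^u\mathcal H_{u-\tau}q_\tau d\tau$. In units $\tau$, the kernel $q_\tau$ is tested, with weight $d\tau/\tau$, against a function bounded by $1$ and a function $f_\tau$ with
$$\|f_\tau\|_2\le1,\qquad\|f_\tau\|_\infty\le(\tau/u)^{d/2-1}C/r .$$
By $(H_{t_*})$, $\|q_\tau(x,y)\|_{(p)}\lap N^{2\delta}p/N$. By Lemma \ref{bern}, the centred contribution of the integral has norm $\lap N^{2\delta-1}(\sqrt p+p/r)$. This is at most $r^{-1/2}\sqrt{p/N}$ for $p\le CN$. Taking $p=Nx^2$, we see that this contribution is $o(x)$ outside an event of probability $Ce^{-Nx^2}$.

If $u'=1$, the same holds for $q_0$. What remains is, on $\Omega_0$ and up to $o(N^{-1/2})$, an integral $s\int\varphi\,(d\mu-dx)$ with $\|\varphi\|_2\le1$ and $\|\varphi\|_\infty\le C/r$. Bernstein's inequality concludes this case.

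If $u'>1$, the term in $W_{u'}$ has variance at most $(1+o(1))\kappa^+$, by (\ref{K12}) and (\ref{kappa}). Up to a negligible error, it is a sum of $C\ell^dN^{3d}$ variables bounded by $CN^{6-3d}$, with dependency degrees $\lap1$. Apply Fact \ref{FMN} to this sum multiplied by $\pm x/\kappa^+=O(N)$. The error term is $\lap\ell^dN^{21-6d}$, which tends to zero. Chernoff's bound concludes the proof. $\Box$

\subsection{Proof of Proposition \ref{key}}
Fix $s$ with $|m_1|\le1/N$. Let $t_*$ be the first time at which $|m_t|=1/N$, or $T$ if that is earlier. We show by induction that
\begin{equation}\label{ind}
\PP(\Omega_j^c)\le(j+1)n^{-2\gamma_0}\quad\text{and}\quad(H_{u_{j+1}})
\end{equation}
hold for $j=0$, and for every $j\ge1$ with $u_{j-1}\le t_*$. Since $B$ is bounded, the moment bound need only be checked for $p\le N$ and on $\Omega_j$.

Let $j=0$. Lemma \ref{init}(iii) and Gronwall's lemma give $\|B_t\|_{(p)}\le C\sqrt{p/N}$ for $t\le2$. By Lemmas \ref{init}(iii) and \ref{bern}, for $2\le t\le R$,
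$$\|X_1^2\|_{(p)}\lap(\ell^d+p)/N,\qquad \|\la\varphi_x,W_1\varphi_y\ra1_{\Omega_0}\|_{(p)}\lap\sqrt{p/N}.$$
So (\ref{Bt}) gives $(H_{u_1})$.

Assume (\ref{ind}), with $u=u_j\le t_*$, and let $Q$ have side $C\ell$ in units $u$. By Lemma \ref{bern},
\begin{equation}\label{X1}
\|X_1(Q)^2\|_{(p)}\lap N^{2\delta}(\ell^d+p)/N .
\end{equation}
With $p=N$, the probability that $X_1>N^{2\delta}$ is smaller than every power of $n$. If $d\ge5$, Young's inequality gives $X_2(Q)\lap r^{-1/4}X_1(3Q)$, so the same is true of the event $X_2>\theta'\mathsf S$.

Let $d=4$. Averaging $P_rw$ over unit cubes changes $X_2(Q)$ by $\lap r^{-1/2}X_1(3Q)$. The resulting norm is at most $1+o(1)$ times the maximum of $\exp(C\ell^4\log N)$ linear forms $\la P_rf,W1\ra$, with $\|f\|_2\le1$. We have $\|P_rf\|_\infty\le C/r$, and the Gaussian tails of $P_rf$ are negligible. Lemma \ref{LD} and (\ref{X1}) give
\begin{equation}\label{X2}
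\PP(X_2(Q)>x,\ \Omega_0)\le\exp\big(N^{1/50}-(1-o(1))x^2/(2\kappa_u)\big)\qquad(x\le C).
\end{equation}
Every cube of side $\ell$ lies in one of at most $n/u^2$ fixed cubes of side $2\ell$. By (\ref{kappa}) and $\mathsf S^2/(8\pi^2)=4/3$, the second condition in (\ref{good}) fails on $\Omega_0$ with probability at most
$$n^{1+o(1)}u^{-2}\cdot n^{-c\theta'^2\mathsf S^2/2}\,u^{4/3}.$$
The variance grows with $u$, but the number of available cubes decreases faster. By the choice of $\theta'$, we get $\PP(\Omega_j\setminus\Omega_{j+1})\le n^{-2\gamma_0}$ for a small fixed $\gamma_0$.

For $R\le t\le R^2$ and every $d\ge4$, the preceding bounds give
$$\|\min(X_3^2,1)1_{\Omega_0}\|_{(p)}\lap(N^{1/50}+p)/N .$$
The factor $N^{2\delta}$ in (\ref{X1}) has been absorbed by a negative power of $r$. Lemma \ref{LD} applies to $\la\varphi_x,W\varphi_y\ra$, with $f$ a constant multiple of $\|\varphi_y\|_\infty\varphi_x$. So (\ref{Bt}) gives $\|B_t(x,y)\|_{(p)}\lap\sqrt{p/N}$, with constants independent of $j$. This closes the induction.

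It remains to choose $s$. By (\ref{mdot}) and $\kappa_t\le4/N$, if $|m_t|$ reaches $1/N$ at $t_*<T$, it crosses this level transversally. Consider the set of $s$ for which $m$ first leaves $(-1/N,1/N)$ upwards at a time in $[1,T)$, and the corresponding set for downwards. We include in them the values of $s$ for which $m_1$ is already outside. These two sets are open in $[1-C_0/N,1+C_0/N]$, disjoint and nonempty. So some $s$ belongs to neither. For this $s$, take for $\Omega$ the last of the events $\Omega_j$ in (\ref{ind}). $\Box$

\section{Proof of Theorem \ref{T2}}\label{s6}

We fix $s$ and $\Omega$ as in Proposition \ref{key}. On $\Omega$, all the identities (\ref{flow}) hold up to time $T$, and we put $\phi:=a_T1$.

\subsection{The lognormal field}
\begin{propo}\label{logn}
For some $\gamma_1>0$, the variables
$$\Phi_t(z):=\sup_{|x-z|\le1,\ y\in\T}t^{d/2}e^{\gamma_1|x-y|/\sqrt t}|a_t(x,y)|$$
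satisfy $\E[\Phi_t(z)^p1_\Omega]\le C_p$ for all $p$, $z$ and $t\le T$. For every bounded continuous $F$, in probability,
\begin{equation}\label{LLN}
L^{-d}\int F(\phi(x),x/L)\,\mu(dx)\to\int_{(\R/\Z)^d}\E F\big(e^{\sigma\mathcal N-\sigma^2/2},y\big)dy .
\end{equation}
\end{propo}

\pf Take $z=0$. Let $\varrho$ be the least power of $R$ exceeding $N^{20d}$, and $t_i:=\varrho^i$. Time intervals are always intersected with $[1,T]$. There are at most $N$ indices $i\ge0$ with $t_i<T$.

\emph{Step 1: decoupling the scales.} Let $\mathcal P^{(i)}$ equal $\mathcal P$ on $\{\sqrt{t_{i-2}}<|y|<\sqrt{t_{i+3}}\}$ (on the whole ball if $i<2$), and a fresh independent sample elsewhere. Let $W^{(i)}$ be its flow. Call $i$ \emph{calm} if $\mathcal P^{(i)}\in\Omega$ and
$$|B^{(i)}_t(x,y)|\le N^{-0.49}\qquad\text{for }t\in[t_{i-2},t_{i+1}],\ |x|\le\sqrt{t_{i+2}},\ y\in\T .$$
By $(H_T)$, H\"older continuity and a union bound over $N^C$ points, $i$ is calm with probability at least $1-\exp(-N^{1/100})$. We claim that on $\Omega$, if $i$ is calm,
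\begin{equation}\label{dec}
|B_t-B_t^{(i)}|(x,y)\le N^{-2}\qquad\text{for }t\in[t_{i-1},t_{i+1}],\ |x|\le N\sqrt{t_{i+1}} .
\end{equation}
For $i<2$ this is Lemma \ref{local}. For $i\ge2$, that lemma bounds the difference by $Ce^{-(|x|+|x-y|)/(C\sqrt t)}$ throughout the region used to define calmness. At the times $u_j$ in that region, the true sample therefore has $X_1\le C$ and $X_2\le C/r$. By (\ref{Bt}), $|B_t|\lap1/r$ for $t\in[Rt_{i-2},t_{i+1}]$ and $|x|\le2N^2\sqrt{t_{i+1}}$.

The difference $\mathsf D:=W-W^{(i)}$ solves $\dot{\mathsf D}=\frac12(\Delta\mathsf D+\mathsf D\Delta)+W\mathsf D+\mathsf DW^{(i)}$. Cut it off at distance $N^2\sqrt{t_{i+1}}$, where it is negligible. After time $Rt_{i-2}$, its $L^1(dx\,dy)$ norm grows by at most a factor $2$, up to a negligible error. In units $t\ge t_{i-1}$, this norm is thus at most $CR/\varrho$. H\"older continuity now gives (\ref{dec}).

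\emph{Step 2: one interval of scales.} Fix $|x|\le1$. Then $\alpha_t:=a_t(x,\cdot)$ solves $\dot\alpha=(\frac12\Delta+W_t)\alpha$. Put
$$\|f\|_{[t]}:=\int|f(y)|e^{\gamma_1|y|/\sqrt t}dy,\qquad p_t:=P_{t/2}\delta_0,\qquad \Pi_tf:=f-p_t\int f,$$
and $\phi_t:=\int\alpha_t$. We have $\|\alpha_1\|_{[1]}\le C$. By Lemma \ref{local}, the norm of $\alpha$ grows by at most $N^C$ over any $[t_i,t_{i+1}]$. Duhamel's formula on $[t/2,t]$ also shows that $\Phi_t(0)\le C\sup_{|x|\le1}\|\alpha_{t/2}\|_{[t/2]}$ for $t\ge2$, while $\Phi_t(0)\le C$ for $t\le2$.

Let $i\ge1$ be calm. Put $u:=t_{i-1}$, $\Psi_i:=\|\alpha_{t_i}\|_{[t_i]}$ and $\varepsilon:=N^{-0.48}$. For $\gamma_1$ small, $tW_t$ has norm at most $\varepsilon$ for $\|\cdot\|_{[t]}$ on functions supported in $|y|\le N\sqrt{t_{i+1}}$. We have $\dot\phi_t=\la\alpha_t,w_t\ra$ and
\begin{equation}\label{rem}
\Pi_t\alpha_t=P_{(t-u)/2}\Pi_u\alpha_u+\int_u^tP_{(t-\tau)/2}\Pi_\tau W_\tau\alpha_\tau\,d\tau .
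\end{equation}
Here $\|P_{(t-\tau)/2}\Pi_\tau f\|_{[t]}\le C\sqrt{\tau/t}\,\|f\|_{[\tau]}$. For the part of $\alpha_\tau$ in $|y|>N\sqrt{t_{i+1}}$, the change of weight gains a factor $\exp(-\gamma_1N(1-\sqrt{\tau/t}))$. This part contributes only $O(1/N)\sup_\tau\|\alpha_\tau\|_{[\tau]}$ to (\ref{rem}), and is negligible in $\dot\phi_t$. It follows that, for $u\le\tau\le t\le t_{i+1}$,
$$\|\alpha_t\|_{[t]}\le C\Psi_{i-1},\qquad\|\Pi_t\alpha_t\|_{[t]}\le C(\sqrt{u/t}+\varepsilon)\Psi_{i-1},$$
and $|\phi_t-\phi_\tau|\le C\varepsilon\Psi_{i-1}\log(t/\tau)$. For $t\ge t_i$ we may thus drop the first term in (\ref{rem}) and replace $\alpha_\tau$ by $\phi_tp_\tau$, with error $C\varepsilon^2\Psi_{i-1}$. This gives $t\dot\phi_t=(\zeta_t+\zeta_t')\phi_t+O(\varepsilon^3\Psi_{i-1})$, where
$$\zeta_t:=t\la p_t,w_t\ra,\qquad \zeta_t':=t\int_u^t\la P_{(t-\tau)/2}\Pi_\tau W_\tau p_\tau,w_t\ra\,d\tau .$$

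Let $\hat Y_i:=\int_{t_i}^{t_{i+1}}(\zeta_t+\zeta_t')dt/t$. If $i\ge1$ is calm, let $Y_i$ be the same integral computed from $\mathcal P^{(i)}$. Otherwise put $Y_i:=0$. Then $|Y_i|\le N^{-0.47}$, and the $Y_i$ have a dependency graph joining only indices with $|i-i'|<5$. For calm $i\ge1$, (\ref{dec}) gives $|Y_i-\hat Y_i|\le N^{-1.9}$, and
$$\phi_{t_{i+1}}=e^{Y_i}\phi_{t_i}+O(N^{-1.4}\Psi_{i-1}),\qquad \Psi_{i+1}\le C|\phi_{t_{i+1}}|+C\varepsilon\Psi_{i-1}.$$
Put $S_i:=\sum_{j<i}Y_j$, and let $S$ be the full sum. The errors add up to $O(N^{-0.4})$. So, along a run of calm indices, $e^{-S_i}\Psi_i$ stays below a constant times its first two values. If $\nu$ indices are not calm, we obtain on $\Omega$
\begin{equation}\label{dom}
\|\alpha_t\|_{[t]}\le CN^{C\nu}e^{S_i}\qquad(t_i\le t\le t_{i+1}).
\end{equation}
For the first interval we have used that, if $0$ is calm, then $\|\alpha_t\|_{[t]}\le C$ and $\phi_t=\phi_1+o(1)$ on $[1,t_1]$.

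Finally, $\phi_1=1+((1+G_1V)D_1V1)(x)$. As $D_1$ is Riemann integrable, $D_1V1$ tends to zero locally uniformly in probability, and it is bounded. Since $\nu=0$ with probability tending to one,
\begin{equation}\label{phiS}
\sup_{|x|\le1}|e^{-S}\phi(x)-1|\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: the law of $S$.} In $\E S_i$, and in the covariances with $|j-j'|<5$ that make up $\Var S_i$, we may replace $Y$ by $\hat Y$. Let $1\le t/\tau\le N^C$. By Lemma \ref{bern}, the centred kernels $W_t$ and $\mathcal H_{t-\tau}W_\tau$ differ by at most $N^{-1+C\delta}$ in $L^2(\PP)$, in units $t$. So, by (\ref{K12}), joint second moments of $W_\tau,W_t$ can be computed from $\mathcal H_\tau\mathcal W,\mathcal H_t\mathcal W$, where $\mathcal W$ is a white noise of intensity $\bar\kappa_\tau$. Up to $\cO(N^{-3/2})$, this gives
\begin{align*}
\mathrm{Cov}(\zeta_\tau,\zeta_t)&=\bar\kappa_\tau\,\tau t\,P_{t+\tau}(0),\\
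\E(\zeta_t+\zeta_t')&=m_t+t\int_u^t\bar\kappa_\tau\big(P_t(0)-P_{t+\tau}(0)\big)d\tau .
\end{align*}
Also $\|\zeta_t'\|_{(2)}=\cO(1/N)$, so $\zeta'$ contributes $o(1)$ to the variance. By (\ref{mdot}), the integral of $m_t+(4\pi)^{-d/2}\kappa_t$ against $dt/t$ is $o(1)$. For $d=4$ we obtain, uniformly in $i$,
$$\Var S_i=\frac1{16\pi^2}\int_1^{t_i\wedge T}\kappa_t\frac{dt}t+o(1),\qquad \E S_i=-\tfrac12\Var S_i+o(1).$$
By (\ref{kappa}) and $\log T\sim N/(2c)$, we get $\Var S\to\sigma^2$. For $d\ge5$, the mean and the variance are at most $C\int_1^T\kappa_tdt/t+o(1)=o(1)$ in absolute value.

By Fact \ref{FMN}, for each fixed real $p$, $\E e^{pS_i}\le C_p$ and $\log\E e^{pS}\to(p^2-p)\sigma^2/2$. Splitting the indices modulo $5$ shows that $\E N^{Cp\nu}\to1$. So (\ref{dom}) gives the moment bound, and $S$ converges in law to $\sigma\mathcal N-\sigma^2/2$.

Lastly, $S=\sum\hat Y_i+o_\PP(1)$. By Lemma \ref{local}, this sum is, up to $o(1)$, a function of the sample in a ball of radius $\sqrt T\log^2N=o(L)$. By (\ref{phiS}) and stationarity, a second moment computation over small cubes of fixed size proves (\ref{LLN}). $\Box$

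\subsection{End of the proof of Theorem \ref{T2}}
We work on $\Omega$, and view $a_t$ as an operator from $L^2(\T)$ to $L^2(\mu)$. Cover $\T$ by cubes of side $\min(L,\sqrt{t+\tau})$. Then $\|a_tP_\tau\|^2$ is at most $C$ times the largest average of $\Phi_t^2$ over one of these cubes. Proposition \ref{logn}, with $p$ large, gives
\begin{equation}\label{an}
\E[\|a_tP_\tau\|^21_\Omega]\le C\big(1+L^2/(t+\tau)\big)^{1/10}\qquad(t\le T).
\end{equation}
Hence $\|(G_T)_\mu\|=o_\PP(L^2)$ by (\ref{flow}), and $\|a_T\|^2=O_\PP(N^{1/40})$.

By $(H_T)$ and a union bound, $\|W_T\|\le N^{-0.48}/T=N^{-0.23}L^{-2}$ with probability tending to one. Fix $A>1$ and put $T':=T+AL^2$. The untruncated flow (\ref{flow}) then continues up to $T'$, with $\|W_t\|\le2N^{-0.23}L^{-2}$. So $a_t=a_T(P_{(t-T)/2}+O(N^{-0.23}))$ for $t\in[T,T']$, and
\begin{equation}\label{GT}
(G_{T'})_\mu=\int_0^{AL^2}a_TP_\tau a_T^*\,d\tau+o_\PP(L^2)
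\end{equation}
in operator norm.

Let $(e_j)$ be a real orthonormal Fourier basis of $L^2(\T)$, with $-\Delta e_j=\omega_jL^{-2}e_j$. By (\ref{an}), the part $\tau\le aL^2$ of the integral in (\ref{GT}) has expected norm at most $Ca^{9/10}L^2$. In the rest we expand $P_\tau$ in the basis $(e_j)$. Proposition \ref{logn} gives $\sup_j\|a_Te_j\|=O_\PP(1)$. Since $\sqrt T=o(L)$, it also gives, in probability,
$$\|a_Te_j-\phi e_j\|_{L^2(\mu)}\to0,\qquad\la\phi e_j,\phi e_{j'}\ra_{L^2(\mu)}\to e^{\sigma^2}1_{j=j'} .$$
Here the moment bound allows us to use (\ref{LLN}) with $\phi^2$. So the $k$-th eigenvalue of $L^{-2}(G_{T'})_\mu$ converges to $e^{\sigma^2}(1-e^{-A\omega_k})/\omega_k$, read as $e^{\sigma^2}A$ for $k=1$. The corresponding eigenvectors approach the span of the $\phi e_j$ with $\omega_j=\omega_k$.

Now $(G_{T'})_\mu=(K_{T'})_\mu(1-s(K_{T'})_\mu)^{-1}$, with $s(K_{T'})_\mu<1$. By (\ref{KKt}),
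\begin{equation}\label{ker}
\|K-K_t\|_\infty\le Ct^{-1}\max(t^{-d/2},L^{-d}),
\end{equation}
so $\|K_\mu-(K_{T'})_\mu\|\le C/(AL^2)$. Let $n\to\infty$, and then $A\to\infty$. We find that
$$L^2(1-s\lambda_k)\to e^{-\sigma^2}\omega_k .$$
We also find that the unit eigenfunction $\psi_k=\sqrt N\,\mathbf v_k$ of $K_\mu$ is within $o_\PP(1)$ of $e^{-\sigma^2/2}\phi e$ in $L^2(\mu)$, for a unit vector $e$ in the span of the $e_j$ with $\omega_j=\omega_k$. This proves (ii) and (iv). For $k=1$ it says that $\sqrt n\,\mathbf v_1$ is close in mean square to $e^{-\sigma^2/2}\phi$. So (\ref{LLN}) and the moment bound give (iii).

It remains to prove (i). Since all moments of $\Phi_t(z)$ are bounded, a union bound over a grid of points $z$ and dyadic times gives $\sup_{z,t\le T}\Phi_t(z)\le n^{o(1)}$ in probability. Fix $a\in(0,1)$ and take $t=L^{2-a}$. By (\ref{flow}), the operator $(1-s(K_t)_\mu)^{-1}=1+s(G_t)_\mu$ has norm at most $tn^{o(1)}$ on $L^\infty(\mu)$. Apply it to the identity
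$$(1-s(K_t)_\mu)\psi_k=(1-s\lambda_k)\psi_k+s(K-K_t)_\mu\psi_k .$$
Using (\ref{ker}) and $\|\psi_k\|_{L^1(\mu)}\le CL^{d/2}$, we get
$$\|\psi_k\|_\infty\le n^{o(1)}\big(L^{-a}\|\psi_k\|_\infty+t^{-d/2}L^{d/2}\big).$$
Hence $\|\mathbf v_k\|_\infty\le n^{-(1-a)/2+o(1)}$ for every $a>0$. The matching lower bound holds for any unit vector. This completes the proof of Theorem \ref{T2}. $\Box$

\end{document}
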